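# Multi-Block Bilevel Optimization with Nonconvex Lower Levels Needs Large Memory or Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cold-start methods for multi-block bilevel optimization store a constant number of parameter vectors when the lower-level problems are strongly convex. We prove that no efficient algorithm can keep this property when they are nonconvex, already in the meta-learning case where both levels use the same loss. Consider $n$ nonnegative losses with unconstrained $d$-dimensional variables, initial values at most $\Delta$ and an $L$-smooth joint objective. Let $T=L\Delta/\epsilon^2$ and $N_*=\min\{n,d,T\}$. Any randomized algorithm that carries at most $c\,dN_*/\log N_*$ bits from one block to the next needs $e^{\Omega(d)}$ queries to find an $\epsilon$-stationary shared parameter, even with exact derivatives of all orders. Conversely, $\widetilde{\mathcal O}(d\min\{n,T\})$ bits and polynomially many gradients suffice. The threshold is therefore tight up to logarithms when $d\ge\min\{n,T\}$. If every loss is individually $L$-smooth, the lower bound holds with $\sqrt T$ in place of $T$, and is tight up to logarithms when $n\le\min\{d,\sqrt T\}$.

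## 1 Introduction

We consider the multi-block bilevel problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n g_i\big(x,z_i^*(x)\big)\qquad\text{s.t. } z_i^*(x)\in\arg\min_{z\in\mathbb R^d}g_i(x,z), \tag{1}$$

where $x$ is shared, $z_i$ belongs to block $i$, and $g_i$ is smooth but may be nonconvex in both arguments. This is the multi-block minimax bilevel problem of Yang, Si, Lyu and Ji [1] with equal upper and lower losses and no dual variable. It is also their rank-based meta-learning problem when no task is discarded.

Two algorithms are proposed in [1]. FOSL keeps a warm start for every block, so its memory grows with $n$. MemCS solves each sampled block from a fresh initialization and then forgets it, so it needs only $\mathcal O(d)$ numbers. The analysis of MemCS assumes strongly convex lower levels, whereas the meta-learning application that motivates it uses a neural network. Can MemCS, or any other method with comparable memory, have a guarantee for nonconvex blocks?

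The obstacle is that the local solution reached by a nonconvex block depends on the path taken by $x$. We show that this dependence cannot be compressed away. Write $T=L\Delta/\epsilon^2$.

- **An exponential lower bound.** For a smooth joint objective, every algorithm needs either $\widetilde\Omega(d\min\{n,d,T\})$ bits or $e^{\Omega(d)}$ queries (Theorem 4.8). The algorithm may encode its memory arbitrarily, has unlimited workspace within a block, and only has to output $x$. For individually smooth blocks the memory bound is $\widetilde\Omega(d\min\{n,d,\sqrt T\})$.

- **A matching upper bound.** A cold start that replays the history of $x$ finds a stationary point with $\widetilde{\mathcal O}(dT)$ bits (Theorem 4.9). Together with warm starts, it matches the first lower bound when $d\ge\min\{n,T\}$. For individually smooth blocks it needs $\mathcal O(T^3)$ gradients, whatever the value of $n$.

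- **Applications.** The lower bound extends to rank-based meta-learning with any number $k\ge2$ of retained tasks, and to personalized federated learning with stateless clients.

## 2 Related Work

**Warm and cold starts.** Methods such as [1, 2] maintain a state for every block. Cold starts have polynomial guarantees when the lower level is strongly convex or contractive [1, 3, 4]. Without these assumptions, the initialization affects which solution is selected [5, 6], and the two strategies have been compared empirically on a multimodal lower level [7]. Personalized federated learning has both stateless [8] and stateful [9] methods. These works study particular algorithms, whereas our lower bound covers every algorithm with a given memory.

**Memory and query complexity.** Marsden et al. [10] proved that optimal query complexity in convex optimization requires superlinear memory. Menart, Nikolov and Shamir [11] give stronger polynomial tradeoffs. Yu and Blanchard [12] obtain exponential tradeoffs for feasibility at high accuracy. In those problems gradient descent still uses $\widetilde{\mathcal O}(d)$ bits and $\mathrm{poly}(1/\epsilon)$ queries. In ours, an exponential gap appears at inverse-polynomial accuracy. We know of no earlier bound of this kind for finding stationary points.

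**Techniques that we borrow.** We use the hard pebbling graphs of Paul, Tarjan and Celoni [13]. Extracting a pebbling from a memory-bounded computation is the *ex post facto* argument from cryptography [14, 15], which we adapt to approximately known vectors. Hiding random directions behind flat regions and a radial cutoff follows [16], and our gates resemble those of [17]. Replay is a form of recomputation, familiar from automatic differentiation [18]. The new ingredient is a smooth multi-block objective whose approximate stationary points all reveal the output of a prescribed computation graph, although the shared variable holds only two intermediate values.

## 3 Algorithms

### 3.1 Reformulation as a Joint Problem

For $w=(x,z_1,\dots,z_n)$, define

$$F(w)=\frac1n\sum_{i=1}^n g_i(x,z_i),\qquad \|w\|_n^2=\|x\|^2+\frac1n\sum_{i=1}^n\|z_i\|^2 .$$

Minimizing $F$ is equivalent to (1) when the lower-level minima are attained. The gradient of $F$ for this inner product is

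$$G(w)=\Big(\frac1n\sum_i\nabla_xg_i(x,z_i),\ \nabla_zg_1(x,z_1),\dots,\nabla_zg_n(x,z_n)\Big).$$

### 3.2 Warm Start

The baseline is gradient descent, $w_{t+1}=w_t-G(w_t)/L$ with $w_0=0$. It returns $x_\tau$ for a uniformly random $\tau\in\{0,\dots,M-1\}$. Like FOSL, it stores every block.

### 3.3 Cold Start with Replay

In the baseline, $z_{i,t}$ is determined by $x_0,\dots,x_{t-1}$. Algorithm 1 stores this history and rebuilds a block whenever it is needed.

**Algorithm 1** Cold start with replay

1. Set $x_0=0$ and draw $\tau$ uniformly from $\{0,\dots,M-1\}$.
2. For $t=0,\dots,\tau-1$:
   - Choose $P$ blocks: all $n$ of them (full participation), or independent uniform samples (partial participation).
   - For each chosen block $i$ in turn, set $z=0$ and apply $z\leftarrow z-\nabla_zg_i(x_s,z)/L$ for $s=0,\dots,t-1$. Add $\nabla_xg_i(x_t,z)$ to a running sum $\Sigma_t$ and discard $z$.
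   - Store $x_{t+1}=x_t-\Sigma_t/(LP)$.
3. Return $x_\tau$.

Any $z_{i,\tau}$ can be recovered by one more replay.

## 4 Main Results

### 4.1 Assumptions

**Definition 4.1.** A point $x$ is *$\epsilon$-stationary* if there exist $z_1,\dots,z_n$ with

$$\Big\|\frac1n\sum_i\nabla_xg_i(x,z_i)\Big\|\le\epsilon,\qquad \frac1n\sum_i\|\nabla_zg_i(x,z_i)\|^2\le\epsilon^2 .$$

This is a weak requirement, which strengthens the lower bound. The $z_i$ need not be local minimizers, and the algorithm need not exhibit them. If every $g_i$ is $L$-smooth and $\mu$-strongly convex in $z$, the definition implies $\|\nabla\Phi(x)\|\le(1+L/\mu)\epsilon$. Our $\epsilon^2$ corresponds to the $\epsilon$ of [1].

**Definition 4.2.** An *$(S,Q)$-algorithm* works in rounds and keeps an $S$-bit state between them. Its initial state does not depend on the instance. In each round it chooses a block $i$, makes one or more adaptive queries $(x,z)$ to that block, and computes its next state. A query returns the value and all existing derivatives of $g_i$ at $(x,z)$. After at most $Q$ queries in total, the algorithm computes an output $x$ from its state. The round number, a read-only random tape, and all computation and workspace within a round are free.

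**Assumption 4.3.** For every $i$, $g_i\ge0$ is differentiable and $g_i(0,0)\le\Delta$.

**Assumption 4.4 (joint smoothness).** The map $G$ is $L$-Lipschitz in $\|\cdot\|_n$.

**Assumption 4.5 (blockwise smoothness).** Every $\nabla g_i$ is $L$-Lipschitz.

Assumption 4.5 implies Assumption 4.4 by Jensen's inequality. Throughout, $T=L\Delta/\epsilon^2\ge1$.

### 4.2 Lower Bound

Let $\mathcal D$ be a directed acyclic graph with in-degree at most two, whose nodes $1,\dots,N$ are in topological order. In the *pebble game*, a pebble may be placed on a node whose predecessors all carry pebbles, and pebbles may be removed at any time. Let $\mathrm{Peb}(\mathcal D)$ be the least number of simultaneous pebbles needed to pebble node $N$, starting with none.

Put $m=\lfloor d/3\rfloor$, and give each node $v$ a *key* $\kappa_v\in\{\pm m^{-1/2}\}^m$. Our construction assigns each block to a node. It also defines three maps $q_1(x),q_2(x),q_3(z)$ into the ball of radius $2R$ in $\mathbb R^m$, where $R$ is an absolute constant. The assignment and the maps do not depend on the keys. We use three terms.

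- A query *touches* node $u$ if $\langle\kappa_u,q_j\rangle\ge1/8$ for some $j$.
- A query to a block of node $v$ *derives* $v$ if it touches every predecessor of $v$.
- A query *exposes* the nodes that it touches or derives.

**Proposition 4.6.** *There is an absolute constant $c_0>0$ such that, if $N\le\min\{n,d/3,c_0T\}$, there is a family of $C^\infty$ instances indexed by the keys with the following properties.*

1. *Assumptions 4.3 and 4.4 hold.*
2. *Every $\epsilon$-stationary $x$ satisfies $\langle\kappa_N,q_1(x)\rangle\ge1/8$.*
3. *The answer to a query is a fixed function of the query, the set of nodes that it exposes, and their keys.*

*If also $N\le c_0\sqrt T$, the family can be chosen to satisfy Assumption 4.5.*

The proof is in Appendix A. The shared variable contains two slots for keys and one periodic request variable per node. Blocks that lack their key drive their request variable into a request window. The first requesting node is then served: its predecessors pull their keys into the slots, which pulls its own blocks toward its key. Periodicity lets us rule out stationary points at which solved and unsolved blocks balance each other.

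The next proposition, proved in Appendix B, turns these properties into a memory bound.

**Proposition 4.7.** *Let $p=\mathrm{Peb}(\mathcal D)-1\ge1$, $\nu=1/(512R^2)$ and $\zeta=3N(Q+1)e^{-\nu m}$. On either family of Proposition 4.6 with independent uniform keys, an $(S,Q)$-algorithm outputs an $\epsilon$-stationary point with probability at most*

$$\zeta+(Q+1)\,2^S\zeta^{\,p}.$$

Choosing a graph that is hard to pebble gives the main result.

**Theorem 4.8 (Large memory or exponentially many queries).** *There are absolute constants $c,C_*>0$ for which the following holds. Let $n\ge2$, $d\ge C_*$, $T\ge C_*$ and $N_*=\min\{n,d,T\}$. For every $(S,Q)$-algorithm with*

$$S\le c\,\frac{dN_*}{\log N_*}\qquad\text{and}\qquad Q\le e^{cd},$$

*there is an instance satisfying Assumptions 4.3 and 4.4 on which it outputs an $\epsilon$-stationary point with probability at most $e^{-cd}$. The same statement holds under Assumptions 4.3 and 4.5 with $N_*=\min\{n,d,\sqrt T\}$.*

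For example, take $L=\Delta=1$, $\epsilon=1/n$ and $d\ge n$, with $n$ large and individually smooth blocks. Storing all blocks solves the problem with $\mathcal O(n^3)$ gradients. With only $c\,nd/\log n$ bits, $e^{\Omega(d)}$ queries are necessary.

### 4.3 Convergence Analysis

**Theorem 4.9 (Convergence of warm start and replay).** *Suppose Assumptions 4.3 and 4.4 hold. Let $M=\lceil140T\rceil$ and $\ell=\log(2ndT)$. With the rounding specified in Appendix C, each method below outputs an $\epsilon$-stationary point with probability at least $4/5$.*

| Method | Bits between queries | Gradient queries |
|---|---|---|
| Warm start | $\mathcal O(nd\ell)$ | $\mathcal O(nT)$ |
| Replay, full participation | $\mathcal O(Td\ell)$ | $\mathcal O(nT^2)$ |
| Replay, $P=2M$ samples, under Assumption 4.5 | $\mathcal O(Td\ell)$ | $\mathcal O(T^3)$ |

Comparing the two theorems gives the threshold.

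**Corollary 4.10.** *Let $n\ge2$ and $T\ge C_*$ be polynomially bounded in $d$, and let $d\ge\min\{n,T\}$ be sufficiently large. Under Assumptions 4.3 and 4.4, the least memory with which polynomially many queries find an $\epsilon$-stationary point with probability $4/5$ is*

$$\widetilde\Theta\big(d\min\{n,\ L\Delta/\epsilon^2\}\big)\ \text{bits}.$$

*Under Assumptions 4.3 and 4.5, it is $\widetilde\Theta(nd)$ bits whenever $n\le\sqrt{L\Delta}/\epsilon$.*

## 5 Applications

### 5.1 Robust Meta-learning with Rank-based Loss

The robust objective of [1] averages the $k$ smallest adapted losses. Call $x$ *$\epsilon$-stationary for rank $k$* if there are $z_i$ with $\|\nabla_zg_i(x,z_i)\|\le\epsilon$ for all $i$, and a set $\mathcal K$ indexing $k$ smallest values of $g_i(x,z_i)$, such that $\|\frac1k\sum_{i\in\mathcal K}\nabla_xg_i(x,z_i)\|\le\epsilon$.

**Corollary 5.1.** *For $2\le k\le n$, Theorem 4.8 holds for this notion under Assumptions 4.3 and 4.5, with $N_*=\min\{k,d,\sqrt T\}$.*

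The proof is in Appendix B.3. Thus no variant of MemCS that keeps $\mathcal O(1)$ vectors at logarithmic precision has a polynomial guarantee for general smooth task losses.

### 5.2 Stateless Federated Personalization

Suppose a server contacts one client at a time. The client runs any local procedure based on derivatives of its own loss, replies, and erases its state. If the server and the messages together occupy $S$ bits, and the clients make $Q$ queries in total, this protocol is an $(S,Q)$-algorithm. Theorem 4.8 applies however much temporary memory the clients have.

## 6 Conclusion

With nonconvex lower levels, an efficient algorithm needs, up to logarithms, enough memory to store either all blocks or the whole trajectory of the shared variable. We proved this for jointly smooth problems with $d\ge\min\{n,T\}$. For individually smooth blocks with $n$ and $d$ both large, our bounds leave a gap between $\widetilde\Omega(d\sqrt T)$ and $\widetilde{\mathcal O}(dT)$ bits. The construction also uses the fact that $x$ is unconstrained, as it is in [1]. We do not treat compact domains.

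## References

[1] Y. Yang, Z. Si, S. Lyu, K. Ji. First-order minimax bilevel optimization. NeurIPS, 2024.

[2] Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang, T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML, 2023.

[3] R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. JMLR, 2023.

[4] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.

[5] P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, R. Grosse. On implicit bias in overparameterized bilevel optimization. ICML, 2022.

[6] M. Arbel, J. Mairal. Non-convex bilevel games with critical point selection maps. NeurIPS, 2022.

[7] S. M. Sanu, M. A. Bessa, A. M. Aragón. Bilevel optimization of topology and hyperparameters (BOTH). arXiv:2609.21758, 2026.

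[8] K. Singhal et al. Federated reconstruction: partially local federated learning. NeurIPS, 2021.

[9] K. Pillutla et al. Federated learning with partial model personalization. ICML, 2022.

[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[11] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

[12] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

[13] W. J. Paul, R. E. Tarjan, J. R. Celoni. Space bounds for a game on graphs. Mathematical Systems Theory 10, 1977.

[14] C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO, 2005.

[15] S. Dziembowski, T. Kazana, D. Wichs. One-time computable self-erasing functions. TCC, 2011.

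[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[18] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optimization Methods and Software, 1992.

## A Proof of Proposition 4.6

### A.1 Construction

All functions below are $C^\infty$, and all constants are absolute. Let $I=[-0.1,0.1]+\mathbb Z$ and $J=[-0.2,0.2]+\mathbb Z$. Fix three scalar functions:

- $\alpha$ is nondecreasing, equals $0$ on $(-\infty,1/8]$, and equals $1$ on $[1/4,\infty)$.
- $\sigma$ satisfies $0\le\sigma\le4$ and $0\le\sigma'\le1$, with $\sigma'=1$ on $[-1,1]$ and $\sigma'=0$ outside $[-2,2]$.
- $\gamma$ is $1$-periodic with values in $[0,1]$, equals $1$ on $I$, and vanishes outside $J$.

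**Gates.** Add an auxiliary node $N+1$, with no key and no blocks, whose only predecessor is $N$. For $\theta\in\mathbb R^N$, put

$$\pi_v(\theta)=\alpha\big(\gamma(\theta_v)^2-\tfrac12\big)\Big(1-\alpha\Big(\sum_{u<v}\gamma(\theta_u)^2\Big)\Big),$$

omitting the first factor for $v=N+1$. On the closed support of $\pi_v$ the inner sum is at most $1/4$, and $\gamma(\theta_v)^2\ge5/8$ if $v\le N$. Hence these supports are pairwise disjoint.

On the support, the inner sum has gradient norm at most $\|\gamma'\|_\infty$ and a bounded diagonal Hessian. Therefore $\|\nabla\pi_v\|,\|\nabla^2\pi_v\|\le C_1$ for a constant $C_1$ independent of $N$.

**Periodic potentials.** Let $K=12C_1+1$ and $B(t)=K(1-\sin2\pi t)$. Then $|B'|\le7K$ everywhere, and $B'\le-1.9K$ on $J$. Fix a $1$-periodic function $A\ge0$ such that

$$A'=-100K\ \text{ outside } I,\qquad |A'|\le1000K.$$

For example, take $A'=100K(\varphi-1)$, where $0\le\varphi\le10$ is a periodic bump supported in $I$ with integral one per period.

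**Radial cutoff.** Let $R=\|\alpha'\|_\infty(\|A\|_\infty+4)+2$. Choose a concave nondecreasing $\psi$ with $\psi(r)=r$ on $[0,R]$ that is constant on $[2R,\infty)$. Put $\rho(z)=\psi(\|z\|)z/\|z\|$. This map is the identity on the ball of radius $R$. It satisfies $\|\rho\|\le2R$ and $\|D\rho\|\le1$, and its second derivative is bounded independently of the dimension.

**Node functions.** The normalized shared variable is $\bar x=(\theta,b)$, with $b=(b_1,b_2)\in\mathbb R^m\times\mathbb R^m$. The normalized block variable is $\bar z\in\mathbb R^m$. List the distinct predecessors of node $v$ as $u_j(v)$, where $j$ ranges over $\emptyset$, $\{1\}$ or $\{1,2\}$. Write

$$t_v=\langle\kappa_v,\rho(\bar z)\rangle,\qquad s_{u,j}=\langle\kappa_u,\rho(b_j)\rangle,\qquad o_v=\prod_j\alpha(s_{u_j(v),j}),$$

where an empty product equals one. For $v\le N$, define

$$\begin{aligned}h_v(\bar x,\bar z)={}&8+\frac{\|b\|^2}{2N}+\frac{\|\bar z\|^2}2+B(\theta_v)+(1-\alpha(t_v))A(\theta_v)\\&-\pi_v\,o_v\,\sigma(t_v)-\alpha(t_v)\sum_{(v',j):\,u_j(v')=v}\pi_{v'}\,\sigma(s_{v,j}).\end{aligned}\tag{2}$$

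Split the $n$ blocks into $N$ groups with sizes $n_v\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$. Let $\mathbb E_v$ denote the average over the blocks of group $v$, and let $a_v=\mathbb E_v\alpha(t_v)$. Then

$$H:=\sum_{v\le N}\mathbb E_vh_v=8N+\frac{\|b\|^2}2+\sum_{v\le N}\Big[\frac{\mathbb E_v\|\bar z\|^2}2+B(\theta_v)+(1-a_v)A(\theta_v)\Big]-\sum_{v\le N+1}\pi_vY_v, \tag{3}$$

where

$$Y_v=o_v\,\mathbb E_v\sigma(t_v)+\sum_ja_{u_j(v)}\,\sigma(s_{u_j(v),j})\in[0,12].$$

The first term of $Y_v$ is absent for $v=N+1$.

### A.2 Smoothness

**Lemma A.1.** *There is a constant $C\ge1$ such that $h_v\ge0$ and $\|\nabla^2h_v\|\le C$ everywhere, and $h_v<C+\|b\|^2/(2N)$ when $\|\bar z\|\le R$. Moreover, the second derivative of $H$ along any direction $(\dot x,\dot z_1,\dots,\dot z_n)$ has absolute value at most*

$$C\Big(\|\dot x\|^2+\sum_v\mathbb E_v\|\dot z\|^2\Big).$$

*Proof.* Near any point, at most one gate is nonzero. So each subtracted term in (2) is at most $4$, which gives the bounds on $h_v$. Apart from its quadratics, $h_v$ is locally a sum of boundedly many products of boundedly many factors. Each factor has bounded value, gradient and Hessian. This bounds $\nabla^2h_v$.

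In (3), the bracket for node $v$ involves only $\theta_v$ and group $v$. Its second derivative is at most a constant times $\dot\theta_v^2+\mathbb E_v\|\dot z\|^2$. The last sum has at most one locally nonzero term, which involves $\bar x$ and at most three groups. Adding these bounds and that for $\|b\|^2/2$ proves the claim. ∎

### A.3 Stationary Points

**Lemma A.2.** *Let $\kappa$ be a unit vector, and suppose $\|y-\beta D\rho(y)^\top\kappa\|\le0.1$ with $0\le\beta\le R-1$. Then $\|y\|<R$. If also $\beta\ge0.9\,\sigma'(\langle\kappa,\rho(y)\rangle)$, then $\langle\kappa,\rho(y)\rangle\ge0.8$.*

*Proof.* We have $\|y\|\le\beta+0.1<R$, so $\rho$ is the identity near $y$. Hence $\langle\kappa,y\rangle\ge\beta-0.1\ge-0.1$. Either $\langle\kappa,y\rangle>1$, or $\sigma'(\langle\kappa,y\rangle)=1$ and $\beta\ge0.9$. Both cases give the claim. ∎

Differentiating (2) gives $\nabla_{\bar z}h_v=\bar z-\beta D\rho(\bar z)^\top\kappa_v$, where

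$$\beta=\pi_vo_v\sigma'(t_v)+\alpha'(t_v)\Big(A(\theta_v)+\sum_{(v',j):\,u_j(v')=v}\pi_{v'}\sigma(s_{v,j})\Big)\in[0,R-1]. \tag{4}$$

**Lemma A.3.** *Let $\delta=10^{-3}$. If $\|\nabla_{\bar x}H\|\le\delta$ and $\mathbb E_v\|\nabla_{\bar z}h_v\|^2\le\delta^2$ for every $v\le N$, then $s_{N,1}\ge0.8$.*

*Proof.* The last sum in (3) contributes at most $12C_1$ in absolute value to $\partial H/\partial\theta_v$. Therefore

$$|B'(\theta_v)+(1-a_v)A'(\theta_v)|\le K\qquad(v\le N).$$

This has three consequences.

- (a) If $\theta_v\notin I$, then $100K(1-a_v)\le8K$, so $a_v\ge0.92$.
- (b) The case $\theta_v\in J\setminus I$ is impossible, because there $B'\le-1.9K$ and $A'<0$.
- (c) If $\theta_v\in I$, then $1000K(1-a_v)\ge0.9K$, so $1-a_v\ge9\cdot10^{-4}$.

Let $v$ be the first node with $\theta_v\in I$, or $v=N+1$ if there is none. By (b), $\gamma(\theta_u)=0$ for all $u<v$. Thus $\pi_v=1$ and all other gates vanish.

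Consider a predecessor $u=u_j(v)$. Since $u<v$, (a) gives $a_u\ge0.92$. By (3),

$$\nabla_{b_j}H=b_j-\beta_jD\rho(b_j)^\top\kappa_u,\qquad a_u\sigma'(s_{u,j})\le\beta_j\le1+4\|\alpha'\|_\infty\le R-1 .$$

Lemma A.2 gives $s_{u,j}\ge0.8$. If $v=N+1$, this is the conclusion.

Otherwise $o_v=1$, so $\beta\ge\sigma'(t_v)$ in (4) for every block of group $v$. By Markov's inequality, all but a fraction $10^{-4}$ of these blocks have $\|\nabla_{\bar z}h_v\|\le0.1$. For such a block, Lemma A.2 gives $t_v\ge0.8$ and hence $\alpha(t_v)=1$. So $1-a_v\le10^{-4}$, which contradicts (c). ∎

### A.4 Scaling and Locality

Let $\omega_v=n/(Nn_v)\in[1/2,2]$ and $r=\sqrt{\Delta/L}$. Take $\lambda=\sqrt N$ for the jointly smooth family and $\lambda=1$ for the blockwise smooth family. Since $N+2m\le d$, we may let $\bar x$ consist of the first $N+2m$ coordinates of $\lambda x/r$, and $\bar z$ of the first $m$ coordinates of $z/r$. For block $i$ in group $v$, define

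$$g_i(x,z)=\frac{\omega_v\Delta}{2C}\,h_v(\bar x,\bar z),\qquad\text{so that}\qquad F=\frac{\Delta}{2CN}H.$$

Set $(q_1,q_2,q_3)=(\rho(b_1),\rho(b_2),\rho(\bar z))$.

*Property 1.* Assumption 4.3 follows from Lemma A.1. For $\lambda=1$, the same lemma gives $\|\nabla^2g_i\|\le\Delta/r^2=L$. For $\lambda=\sqrt N$, it bounds the absolute second derivative of $F$ along $\dot w$ by

$$\frac{\Delta}{2Nr^2}\Big(N\|\dot x\|^2+\frac{2N}n\sum_i\|\dot z_i\|^2\Big)\le L\|\dot w\|_n^2.$$

*Property 2.* In normalized variables, Definition 4.1 implies

$$\|\nabla_{\bar x}H\|\le\frac{2CN}{\lambda\sqrt T},\qquad \mathbb E_v\|\nabla_{\bar z}h_v\|^2\le\frac{8C^2N}{T}.$$

With $c_0=\delta^2/(8C^2)$, Lemma A.3 applies to both families.

*Property 3.* Consider a query to a block of node $v$. Only $\kappa_v$ and the keys of its predecessors occur in (2), and the latter occur only in $o_v$. If the query derives $v$, all these nodes are exposed. Otherwise some predecessor is untouched, so $o_v$ vanishes near the query and only $\kappa_v$ matters. If $v$ is also untouched, then $\alpha(t_v)$ vanishes near the query and no key matters. ∎

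## B Proofs of Proposition 4.7, Theorem 4.8 and Corollary 5.1

### B.1 Proof of Proposition 4.7

It suffices to prove the bound for each fixed random tape. Treat the output $x$ as a final round with the single query $(x,0)$, which may touch nodes but derives none.

A *continuation* is the run of the algorithm from a given round number and state, truncated after $Q+1$ queries. A node is *guessed* in a continuation if the first query of that continuation to expose it touches it.

**Lemma B.1.** *Fix a round number and a state independently of the keys. For every $j\ge1$, the continuation guesses at least $j$ nodes with probability at most $\zeta^j$.*

*Proof.* Order the guesses by query number and then by node. The first $j$ form a list $(\tau_1,v_1),\dots,(\tau_j,v_j)$ with distinct nodes. There are at most $(N(Q+1))^j$ such lists. Fix one.

Define an auxiliary run that inspects a key only after *opening* it. Initially no key is open. After forming query $\tau$, the run proceeds as follows.

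1. For each listed pair $(\tau,v_l)$ in turn, it fails if $\kappa_{v_l}$ is already open. Otherwise it opens this key, and fails unless the query touches $v_l$.
2. It treats all unopened nodes as untouched. If the query then derives a node, it opens that node's key.
3. It answers by the rule in Property 3, and fails if the rule is undefined.

The run stops after its $j$-th test in step 1.

Suppose the fixed list consists of the first $j$ guesses of the true continuation. By induction on the queries before $\tau_j$, the two runs agree, and the open keys are exactly those of the nodes exposed so far. Hence the auxiliary run passes all $j$ tests.

At each test, the query depends only on previously opened keys. Conditionally on the history, the tested key is uniform. Since $\|q_1\|,\|q_2\|,\|q_3\|\le2R$, Hoeffding's inequality bounds the conditional probability of passing by $3e^{-\nu m}$. All tests therefore pass with probability at most $(3e^{-\nu m})^j$. Summing over the lists proves the lemma. ∎

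Let $U_t$ be the set of nodes guessed in the actual run from round $t$ onward. The initial state is fixed, so $\Pr(U_1\ne\emptyset)\le\zeta$. Later states depend on the keys, but there are at most $(Q+1)2^S$ pairs of a round number and a state. A union bound gives

$$\Pr\big(|U_t|\ge p\text{ for some }t\big)\le(Q+1)2^S\zeta^p.$$

It remains to show that the algorithm fails whenever $U_1=\emptyset$ and all $|U_t|\le p-1$.

Suppose round $t$ works on a block of node $v$. This round can derive only $v$, so every other node that it exposes belongs to $U_t$. A node of $U_{t+1}$ that it does not expose also belongs to $U_t$. Hence

$$U_{t+1}\subseteq U_t\cup\{v\}.$$

If $v\in U_{t+1}\setminus U_t$, then round $t$ derives $v$. It therefore touches all predecessors of $v$, and they lie in $U_t$.

Thus $U_{t+1}$ is obtained from $U_t$ by at most one legal pebble placement, followed by removals. If the output is $\epsilon$-stationary, Property 2 puts $N$ in the final set. We would then have pebbled $N$ from the empty configuration with at most $p=\mathrm{Peb}(\mathcal D)-1$ pebbles, which is impossible. ∎

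### B.2 Proof of Theorem 4.8

We use the theorem of Paul, Tarjan and Celoni [13] in the following form. There is a constant $c_1>0$ such that, for every $N\ge2$, some acyclic graph with $N$ nodes and in-degree at most two has a node that requires at least $\max\{2,c_1N/\log N\}$ pebbles. Sizes between those of their construction are obtained by adding isolated nodes, and bounded $N$ is covered by a single edge. By replacing the descendants of the hard node with isolated nodes, we can make it last in a topological order.

Take $N=\lfloor\min\{n,d/3,c_0T\}\rfloor$, with $\sqrt T$ in place of $T$ in the blockwise case. For large $C_*$ we have $N\ge2$, and $N$ is within a constant factor of $N_*$. Hence $p\ge1$ and $p=\Omega(N_*/\log N_*)$.

For small $c$ and large $C_*$, the hypotheses give

$$Q+1\le e^{\nu m/4},\qquad 3N\le e^{\nu m/4},\qquad S\le p\nu m/8 .$$

Then $\zeta\le e^{-\nu m/2}$, and Proposition 4.7 bounds the success probability by

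$$e^{-\nu m/2}+e^{\nu m/4-3p\nu m/8}\le2e^{-\nu m/8}\le e^{-cd}.$$

This probability is averaged over the keys, so some fixed choice of keys satisfies the same bound. ∎

### B.3 Proof of Corollary 5.1

Use the blockwise smooth hard instance with $k$ blocks. Add $n-k$ blocks with the key-independent loss

$$g^\circ(x,z)=\frac\Delta C\Big(C+\frac{\|b\|^2}{2N}\Big),$$

which satisfies Assumptions 4.3 and 4.5.

At an $\epsilon$-stationary point for rank $k$, every original block has $\|\nabla_{\bar z}h_v\|\le4C/\sqrt T\le0.1$, because $\sqrt T\ge N/c_0$. By (4) and Lemma A.2, $\|\bar z\|<R$. Lemma A.1 then shows that the loss of this block is strictly below $g^\circ$. Hence $\mathcal K$ is the set of original blocks, and $x$ is $\epsilon$-stationary for the original instance.

A round on an added block can be simulated by a round with one ignored query to an original block. The bound of Appendix B.2 therefore applies. ∎

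## C Proof of Theorem 4.9

Round every coordinate of every returned gradient to the nearest multiple of $\eta=\sqrt{L\Delta/(Md)}$, breaking ties by a fixed rule. For **all** blocks, including unsampled ones, define $z_{i,0}=0$ and

$$z_{i,t+1}=z_{i,t}-\frac1L\,\mathrm{round}\big(\nabla_zg_i(x_t,z_{i,t})\big).$$

Replay reproduces these vectors exactly. For the analysis, continue each method for $M$ steps.

**Descent.** All three methods satisfy

$$w_{t+1}=w_t-\frac1L\big(G(w_t)+\xi_t+e_t\big),$$

where $\xi_t$ is the sampling error in the $x$-component and the rounding error obeys $\|e_t\|_n^2\le L\Delta/M$.

With full participation, $\xi_t=0$. With sampling, Assumption 4.5 and $g_i\ge0$ give $\|\nabla g_i\|^2\le2Lg_i$. Conditionally on the past,

$$\mathbb E\|\xi_t\|^2\le\frac{2LF(w_t)}{P}=\frac{LF(w_t)}M.$$

Joint smoothness gives

$$F(w_{t+1})\le F(w_t)+\frac{\|\xi_t+e_t\|_n^2-\|G(w_t)\|_n^2}{2L}.$$

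Taking expectations,

$$\mathbb EF(w_{t+1})\le\Big(1+\frac1M\Big)\mathbb EF(w_t)+\frac\Delta M-\frac{\mathbb E\|G(w_t)\|_n^2}{2L}. \tag{5}$$

Dropping the last term shows that $\mathbb EF(w_t)\le(2e-1)\Delta\le5\Delta$ for $t\le M$. Summing (5) then gives

$$\mathbb E\|G(w_\tau)\|_n^2\le\frac{14L\Delta}M\le\frac{\epsilon^2}{10}.$$

By Markov's inequality, $x_\tau$ is $\epsilon$-stationary with probability at least $9/10$.

**Bit lengths.** With probability at least $9/10$, $F(w_t)\le50M\Delta$ for all $t<M$. On this event, $\|G(w_t)\|_n^2\le2LF(w_t)\le100ML\Delta$. This bounds the averaged $x$-gradient, and gives $\|\nabla_zg_i\|^2\le100nML\Delta$ for every block. Under Assumption 4.5, the latter bound also holds for $\|\nabla_xg_i\|^2$.

Every coordinate of an iterate is therefore an integer multiple of $\eta/(LP)$, with the integer bounded by a fixed polynomial in $n,d,M$. Here $P=n$ under full participation. The same is true of the completed sums $\Sigma_t$ in units of $\eta$.

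Under joint smoothness alone, a partial sum may be much larger than the completed sum. We store it modulo an integer exceeding twice the bound on the completed sum, which recovers that sum exactly. Thus registers of $\mathcal O(\ell)$ bits reproduce the analyzed run on the event above. The overall success probability is at least $4/5$.

**Counts.** The warm-start method stores $n+\mathcal O(1)$ vectors and makes at most $nM$ queries. Replay stores $M+\mathcal O(1)$ vectors and makes at most $PM^2$ queries. Substituting $P=n$ and $P=2M$ gives the stated bounds. ∎
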